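# Optimality Gaps and Leakage-Capped Solutions for Multicell Beamforming Without CSI Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multicell beamforming is often designed from local channel state information (CSI) alone. Virtual SINR beamforming is the standard design, and it reaches the Pareto boundary when two base stations serve one terminal each. We ask how close to the boundary a deterministic local strategy can stay in larger networks with single-antenna terminals and single-user detection. The gap is the number of bits that could be added to all rates at once, in the worst case over channels. Suppose that each base station serves its own $n$ terminals with more than $n$ antennas, and that cells coordinate along a connected undirected graph with spectral radius $\rho$. Among strategies that keep every terminal within a bounded loss of distributed zero-forcing, the smallest gap lies between $\log_2(n\rho)-1$ and $\log_2(n\rho+2n-1)$. Both ends are asymptotically attained, and the upper bound is achieved by fixed leakage caps. For one terminal per multiantenna base station and a strongly connected directed graph, we also show that virtual SINR beamforming with fixed parameters has an infinite gap unless the graph is a cycle. Cycles are also the only such graphs on which a local strategy can combine zero gap with full multiplexing gain.

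## I. INTRODUCTION

Base stations can control intercell interference by coordinating their beamforming, but joint optimization requires CSI or iterative messages to be sent over the backhaul. Björnson, Bengtsson, and Ottersten [1], [2] therefore proposed distributed virtual SINR (DVSINR) beamforming for dynamic cooperation clusters. Each base station uses only its own channels to the terminals that it is responsible for. The strategy is heuristic and performed well on measured channels.

The Pareto boundary has been parametrized in several ways [3]–[6], but the right parameters generally depend on the channels of the whole network. Local choices are known to be optimal in special cases. Zakhour and Gesbert [7] showed that maximizing the virtual SINR, also called the signal to leakage and noise ratio [8], is Pareto optimal for two links. Bhagavatula and Heath [9] observed that it maximizes the product of the SINRs in a one-sided Wyner model. For larger networks with enough antennas, it is known to achieve full multiplexing gain [10]. Fixed limits on leakage were used in [11], [12], and the idea of holding interference at the noise level is familiar from [13]. We are not aware of channel-independent upper or lower bounds on the distance to the boundary in general networks.

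This paper determines what the absence of CSI exchange costs, in bits and as a function of the cluster structure. The contributions are as follows.

- A non-iterative strategy is proposed, with leakage caps given by a Perron vector of the cluster structure. Its gap is bounded independently of channels, powers, and antenna numbers. Joint transmission is covered under the incoherent interference model of [1].
- For equally loaded cells with mutual coordination and more antennas than served terminals, the strategy is optimal to within 2.6 bits. The comparison is with all local strategies that have a bounded loss relative to distributed zero-forcing. On triangle-free graphs, the difference vanishes as the spectral radius grows.
- For $K$ fully connected multiantenna links, the smallest gap in this class is $\log_2(K/2)+o(1)$. Logarithmic growth also holds for all local strategies that ignore the labels of the terminals.
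- For one terminal per multiantenna base station, we identify the strongly connected graphs that permit zero gap together with full multiplexing gain. On all other such graphs, DVSINR can be arbitrarily far from the boundary.

*Notation:* $\mathbf X^H$ is the conjugate transpose, $\mathbf I$ is an identity matrix, and $\mathbf 1$ is a vector of ones. The vectors $\mathbf e_0,\mathbf e_1,\ldots$ are orthonormal. Primes mark quantities obtained with competing beamformers.

## II. SYSTEM MODEL

There are $K_t$ base stations and $K_r$ single-antenna terminals. As in [1], BS$_j$ has $N_j$ antennas, sends data to the terminals in $\mathcal D_j$, and is heard by those in $\mathcal C_j\supseteq\mathcal D_j$. Terminal MS$_k$ is served by $\mathcal S_k=\{j:k\in\mathcal D_j\}$.

Power budgets and noise variances are absorbed into the channels $\mathbf h_{jk}\in\mathbb C^{N_j}$, whose collection is denoted $\mathbf H$. Beamformers are feasible if $\sum_{l\in\mathcal D_j}\|\mathbf w_{jl}\|^2\le1$ for all $j$. The rates are $R_k=\log_2(1+\gamma_k)$, where

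$$
\gamma_k=\frac{S_k}{1+I_k},\qquad
S_k=\Big|\sum_{j\in\mathcal S_k}\mathbf h_{jk}^H\mathbf w_{jk}\Big|^2,\qquad
I_k=\sum_{l\ne k}\ \sum_{j\in\mathcal S_l:\,k\in\mathcal C_j}|\mathbf h_{jk}^H\mathbf w_{jl}|^2. \tag{1}
$$

When every terminal has one serving base station, (1) is the usual SINR, and single-stream beamforming entails no loss [1, Theorem 1]. With joint transmission, (1) is the incoherent interference model of [1, Section VI], in which base stations cannot cancel each other's interference. Joint transmission appears only in Section III.

### A. Problem Formulation

A *local strategy* consists of one deterministic map per base station, from $(\mathbf h_{jk})_{k\in\mathcal C_j}$ to feasible beamformers $(\mathbf w_{jl})_{l\in\mathcal D_j}$. The maps are defined for all channel values. They may depend on the cluster structure and need not be continuous. The *gap* of a strategy is

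$$
\Delta=\sup_{\mathbf H}\Delta(\mathbf H),\qquad
\Delta(\mathbf H)=\max_{\{\mathbf w'_{jl}\}\text{ feasible}}\ \min_k\,(R_k'-R_k). \tag{2}
$$

Thus, $\Delta(\mathbf H)$ is what a central controller with full CSI could add to every rate simultaneously. It is zero exactly on the weak Pareto boundary.

A fairness condition is needed, because giving all resources to one fixed terminal yields $\Delta=0$. Let $R_k^{\rm ZF}$ be the rate of distributed zero-forcing with equal power allocation. In that scheme, $\mathbf w_{jl}$ maximizes $\operatorname{Re}(\mathbf h_{jl}^H\mathbf w)$ subject to $\|\mathbf w\|^2\le1/|\mathcal D_j|$ and $\mathbf h_{jk}^H\mathbf w=0$ for $k\in\mathcal C_j\setminus\{l\}$. We call a strategy *safe* if there is a finite constant $c$ such that

$$
R_k\ge R_k^{\rm ZF}-c\qquad\text{for all }k\text{ and }\mathbf H. \tag{3}
$$

The constant may be arbitrarily large and may depend on the network. Our main object is

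$$
\Delta^\star=\inf\{\Delta:\text{ the strategy is local and safe}\}.
$$

Two other fairness conditions are considered in Sections V and VI.

## III. LEAKAGE-CAPPED BEAMFORMING

In this section, we show that a finite gap is achievable for any clusters. Define $\mathbf A$ by $A_{kk}=0$ and

$$
A_{lk}=|\{j:l\in\mathcal D_j,\ k\in\mathcal C_j\}|,\qquad l\ne k.
$$

This entry counts the base stations through which the data of MS$_l$ can disturb MS$_k$. Let $n=\max_j|\mathcal D_j|$, and choose $r$ and positive weights $u_k$ with

$$
\sum_l u_lA_{lk}\le r u_k\qquad\forall k. \tag{4}
$$

If $\mathbf A$ is irreducible, its left Perron vector makes $r$ equal to the spectral radius of $\mathbf A$. Equal weights always work, with $r$ equal to the largest column sum. Neither choice depends on the channels.

**Strategy 1. Leakage-Capped Beamforming**

For each $l\in\mathcal D_j$, BS$_j$ obtains $\mathbf w_{jl}$ from the second-order cone program

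$$
\begin{aligned}
\underset{\mathbf w}{\text{maximize}}\quad&\operatorname{Re}(\mathbf h_{jl}^H\mathbf w)\\
\text{subject to}\quad&\|\mathbf w\|^2\le\frac1{|\mathcal D_j|},\qquad
|\mathbf h_{jk}^H\mathbf w|^2\le\frac{u_l}{nu_k}\quad\forall k\in\mathcal C_j\setminus\{l\}.
\end{aligned} \tag{5}
$$

**Theorem 1.** In the model (1), for any clusters and antenna numbers, Strategy 1 is safe with $c=\log_2(1+r/n)$ and satisfies
$$\Delta\le\log_2(r+n).$$

*Proof:* The constraints in (5) are invariant to phase rotations. Hence, $\mathbf h_{jl}^H\mathbf w_{jl}$ is nonnegative and equals the largest feasible value of $|\mathbf h_{jl}^H\mathbf w|$. By (4), we have $I_k\le r/n$, so

$$
\gamma_k\ge\frac{nS_k}{n+r}. \tag{6}
$$

The zero-forcing vectors are feasible in (5), and thus (6) proves safety.

Now take any feasible competing beamformers. Let $t_l$ be the smallest number at least one such that

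$$
|\mathbf h_{jk}^H\mathbf w'_{jl}|^2\le t_l\frac{u_l}{u_k}
\qquad\forall j\in\mathcal S_l,\ k\in\mathcal C_j\setminus\{l\}.
$$

Each vector $\mathbf w'_{jl}/\sqrt{nt_l}$ is feasible in (5). The triangle inequality therefore gives $S_l'\le nt_lS_l$ for every $l$.

Choose $l$ to maximize $u_lt_l$. If $t_l=1$, then $\gamma_l'\le nS_l$. Otherwise, one of the inequalities defining $t_l$ is tight, say at MS$_k$. Then $I_k'\ge u_lt_l/u_k\ge t_k$, which gives $\gamma_k'\le nS_k$. In both cases, (6) shows that the SINR of some terminal grows by at most the factor $r+n$. ∎

The bound does not depend on the size of the network when the clusters and their overlaps are bounded. We next show that its dependence on the cluster structure is necessary.

## IV. LOWER BOUNDS FROM THE COORDINATION GRAPH

Suppose that the sets $\mathcal D_j$ partition the terminals into $K_t\ge2$ cells of size $n$. Let $G$ be a connected undirected graph on the cells, and let $\mathcal C_j$ consist of the terminals in cell $j$ and in its neighbors. The spectral radius of the adjacency matrix $\mathbf G$ is denoted $\rho$.

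**Theorem 2.** In this setting, if $N_j\ge n+1$ for all $j$, then

$$
\log_2(n\rho)-1\ \le\ \Delta^\star\ \le\ \log_2(n\rho+2n-1). \tag{7}
$$

If $G$ has no triangles, the lower bound improves to $\log_2(n\rho)$.

The antenna condition is implied by the condition $|\mathcal C_j|\le N_j$ under which DVSINR was proposed.

The proof uses channels in which each base station disturbs a single terminal outside its cell. Two terminals then collect the leakage from all surrounding cells. A central controller can raise the powers of these two until that leakage is negligible, but their base stations cannot detect this opportunity. We need two lemmas, of which the first is a standard power control argument (cf. [14]).

**Lemma 1.** Let every terminal have one serving base station. Let $\nu$ map each terminal to another terminal and have exactly one cycle $\mathcal Z$. Let $f>0$ and $\eta_k>0$ satisfy $f^{|\mathcal Z|}\prod_{k\in\mathcal Z}\eta_k<1$. Then there is an $M_0$, depending only on $\nu$, $f$, and $\boldsymbol\eta$, such that $\Delta(\mathbf H)\ge\log_2f$ whenever the following hold for some $a>0$:

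- i) Each MS$_l$ has a unit-norm beamformer that delivers power $a^2M_l^2$ to MS$_l$, power $M_l^2$ to MS$_{\nu(l)}$, and nothing elsewhere, where $M_l\ge M_0$.
- ii) The strategy gives $1+\gamma_k\le a^2\eta_k$ for all $k$.

*Proof:* Let $V_{kl}=1$ if $\nu(l)=k$ and $V_{kl}=0$ otherwise. The nonzero eigenvalues of $\mathbf F=f\operatorname{diag}(\boldsymbol\eta)\mathbf V$ are the $|\mathcal Z|$th roots of $f^{|\mathcal Z|}\prod_{k\in\mathcal Z}\eta_k$. Hence, $\mathbf p=f\sum_{m\ge0}\mathbf F^m\boldsymbol\eta$ converges, is positive, and satisfies

$$
p_k=f\eta_k\Big(1+\sum_{l:\nu(l)=k}p_l\Big).
$$

Put $M_0^2=\sum_lp_l$ and use the beamformers in i) with powers $p_l/M_l^2$. This is feasible and gives $\gamma_k'=fa^2\eta_k\ge f(1+\gamma_k)$. ∎

A *victim map* $v$ assigns to each BS$_j$ a terminal $v(j)\in\mathcal C_j\setminus\mathcal D_j$. It induces the map $\nu(l)=v(j)$ for $l\in\mathcal D_j$.

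**Lemma 2.** Let $\xi_{lk}>0$ be given for all ordered pairs of terminals in adjacent cells, and put $\Xi_{jk}=\sum_{l\in\mathcal D_j}\xi_{lk}$. There is a victim map whose induced map has a single cycle $\{k,l\}$ and for which

$$
\frac{\xi_{lk}}{\sum_{m:v(m)=k}\Xi_{mk}}\cdot
\frac{\xi_{kl}}{\sum_{m:v(m)=l}\Xi_{ml}}\le\Big(\frac{\kappa}{n\rho}\Big)^2. \tag{8}
$$

Here, $\kappa=2$ in general and $\kappa=1$ if $G$ has no triangles.

*Proof:* For $k\in\mathcal D_i$, let $\mathcal B$ contain each neighbor of cell $i$ independently with probability $1/\kappa$. For $l$ in a neighboring cell $j$, define

$$
\pi_{lk}=\mathbb E\Big\{\frac{\xi_{lk}}{\sum_{m\in\mathcal B}\Xi_{mk}}\ \Big|\ j\in\mathcal B\Big\}.
$$

Summing over $l\in\mathcal D_j$ and then over $j$ gives $\sum_l\pi_{lk}=\kappa\Pr(\mathcal B\ne\emptyset)\le\kappa$.

The graph joining terminals in adjacent cells has adjacency matrix $\mathbf G\otimes\mathbf 1\mathbf 1^T$ and spectral radius $n\rho$. Let $\mathbf z$ be its unit-norm Perron vector. With sums over ordered adjacent pairs, $\sum z_kz_l=n\rho$ and

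$$
\sum\sqrt{\pi_{lk}\pi_{kl}}\,z_kz_l
\le\frac12\sum(\pi_{lk}z_k^2+\pi_{kl}z_l^2)\le\kappa.
$$

Some adjacent pair $k\in\mathcal D_i$, $l\in\mathcal D_j$ therefore has $\sqrt{\pi_{lk}\pi_{kl}}\le\kappa/(n\rho)$.

Set $v(j)=k$ and $v(i)=l$. Among the other cells, those adjacent to $i$ but not to $j$ select $k$, and those adjacent to $j$ but not to $i$ select $l$. Common neighbors choose between $k$ and $l$ by independent fair coins. Every remaining cell selects a terminal in a neighboring cell that is closer to $\{i,j\}$. The only induced cycle is then $\{k,l\}$.

Each neighbor of $i$ other than $j$ selects $k$ independently with probability at least $1/\kappa$. For $\kappa=1$, this holds because there are no common neighbors. The first factor in (8) thus has mean at most $\pi_{lk}$. Likewise, the second has mean at most $\pi_{kl}$. By the Cauchy–Schwarz inequality, the square root of their product has mean at most $\kappa/(n\rho)$, so some outcome satisfies (8). ∎

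*Proof of Theorem 2:* The matrix $\mathbf A=(\mathbf G+\mathbf I)\otimes\mathbf 1\mathbf 1^T-\mathbf I$ is irreducible with spectral radius $n\rho+n-1$. The upper bound follows from Theorem 1. For the lower bounds, fix a local strategy satisfying (3).

*Step 1: Leakage is bounded.* Suppose that some local channel makes BS$_j$ cause total interference $T$ at $k\in\mathcal D_i$, where $i\ne j$. Let $\|\mathbf h_{ik}\|^2=P$ and let the other channels of BS$_i$ be zero. This does not affect the decision of BS$_j$, so (3) gives

$$
1+\frac{P}{1+T}\ge2^{-c}\Big(1+\frac Pn\Big).
$$

Letting $P\to\infty$ shows that $T\le n2^c$.

*Step 2: Test channels.* At BS$_j$, take orthonormal vectors $\mathbf e_0$ and $\mathbf e_l$, $l\in\mathcal D_j$. For a victim map $v$ and parameters $a,\zeta_j>0$ and $M\ge1$, let

$$
\mathbf h_{jl}=aM\mathbf e_l\quad(l\in\mathcal D_j),\qquad
\mathbf h_{j,v(j)}=M\sum_{l\in\mathcal D_j}\mathbf e_l+\zeta_j\mathbf e_0, \tag{9}
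$$

and let all other channels be zero. The vectors $\mathbf e_l$ deliver the powers in condition i) of Lemma 1, with $M_l=M$.

Fix $0<\epsilon\le1/(3K_t)$ and set all $\zeta_j=\epsilon$. The direction $\epsilon\mathbf e_l-M\mathbf e_0$ is zero-forcing for MS$_l$, so every zero-forcing SINR is at least $a^2\epsilon^2/(2n)$. By (3), we can fix $a$, independently of $M$ and $v$, so large that

$$
\gamma_l\ge\frac n{\epsilon^2}\quad\forall l,
\qquad\text{and}\qquad
\frac{a^2\epsilon}{2n}\ge1+K_tn2^c. \tag{10}
$$

*Step 3: Signal power forces leakage.* The beamformers of BS$_j$ now depend only on $M$ and $k=v(j)$. For $m,l\in\mathcal D_j$, write

$$
y_{ml}=M\mathbf e_m^H\mathbf w_{jl},\quad
x_{lk}=|y_{ll}|^2,\quad
X_{jk}=\sum_{l\in\mathcal D_j}x_{lk},\quad
T_{jk}=\sum_{l\in\mathcal D_j}|\mathbf h_{jk}^H\mathbf w_{jl}|^2.
$$

The first part of (10) limits the intracell interference: $\sum_{l\ne m}|y_{ml}|^2\le\epsilon^2x_{mk}/n$ for each $m$. Moreover,

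$$
\mathbf h_{jk}^H\mathbf w_{jl}=y_{ll}+\sum_{m\ne l}y_{ml}+\epsilon\,\mathbf e_0^H\mathbf w_{jl}.
$$

Regard the three terms as vectors indexed by $l$. The first has norm $\sqrt{X_{jk}}$, the second has norm at most $\epsilon\sqrt{X_{jk}}$, and the third has norm at most $\epsilon$. Hence, $(1-\epsilon)\sqrt{X_{jk}}\le\sqrt{T_{jk}}+\epsilon$, which implies

$$
X_{jk}\le\theta(T_{jk}+\epsilon),\qquad\theta=\frac{1+\epsilon}{(1-\epsilon)^2}. \tag{11}
$$

*Step 4: Choice of victims.* By Step 1 and (11), the finitely many numbers $x_{lk}$ are bounded in $M$. Take a sequence $M\to\infty$ along which they all converge, and put $\xi_{lk}=\lim x_{lk}+\epsilon/n$. Far enough along the sequence,

$$
x_{lk}+\frac{\epsilon}{2n}\le\xi_{lk},\qquad
\Xi_{jk}\le X_{jk}+2\epsilon\le\theta(T_{jk}+3\epsilon). \tag{12}
$$

Choose $v$ and its cycle $\{k,l\}$ by Lemma 2. For each terminal $m$, let $J_m=1+\sum_{j:v(j)=m}T_{jm}$. Step 1 and (10) give $J_m\le a^2\epsilon/(2n)$. Using (12) and $3\epsilon K_t\le1$, we obtain

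$$
1+\gamma_m\le\frac{J_m+a^2x_{m,\nu(m)}}{J_m}\le\frac{a^2\xi_{m,\nu(m)}}{J_m},
\qquad
\sum_{j:v(j)=m}\Xi_{jm}\le\theta J_m.
$$

Condition ii) of Lemma 1 therefore holds with $\eta_m=\theta\xi_{m,\nu(m)}/\sum_{j:v(j)=m}\Xi_{jm}$ for $m\in\{k,l\}$, and with $\eta_m=\xi_{m,\nu(m)}$ otherwise. These numbers do not depend on $M$, and (8) gives $\eta_k\eta_l\le(\theta\kappa/(n\rho))^2$.

Lemma 1 now yields $\Delta\ge\log_2f$ for every $0<f<n\rho/(\theta\kappa)$. Letting $\epsilon\to0$ completes the proof. ∎

Since $\rho\ge1$, the two sides of (7) differ by less than $\log_26<2.6$ bits. On triangle-free graphs, Strategy 1 is within $\log_2(1+2/\rho)$ bits of the optimum, so the upper end of (7) is asymptotically attained.

## V. FULLY CONNECTED NETWORKS

We next show that the lower end of (7) is also approached. Let there be $K$ links, with $\mathcal D_j=\{j\}$ and $\mathcal C_j=\{1,\ldots,K\}$, so that $\rho=K-1$. Write $\mathbf w_j=\mathbf w_{jj}$ and $L_j=\sum_{k\ne j}|\mathbf h_{jk}^H\mathbf w_j|^2$. Here it is useful to cap the total leakage.

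**Strategy 2. Total Leakage Cap**

BS$_j$ takes the minimum-norm maximizer of $\operatorname{Re}(\mathbf h_{jj}^H\mathbf w_j)$ subject to $\|\mathbf w_j\|^2\le1$ and $L_j\le1$.

We call a local strategy *anonymous* if all base stations use the same map, and this map depends only on the direct channel and the unordered collection of cross channels. Strategy 2 is anonymous. It is also safe, since zero-forcing is feasible and $I_k\le K-1$.

**Theorem 3.** Consider $K\ge3$ fully connected links with $N\ge2$ antennas at each base station.

- i) Strategy 2 has $\Delta\le\log_2(K/2+1)$. Consequently, $(K-1)/2\le2^{\Delta^\star}\le K/2+1$.
- ii) Every anonymous local strategy, whether safe or not, has $\Delta\ge\log_2\lfloor K/3\rfloor$.

*Proof:* For i), put $f=K/2+1$ and suppose that competing beamformers increase every rate by more than $\log_2f$. Then $\gamma_k'>f\gamma_k$ for all $k$. With $t_k=\max(1,L_k')$, scaling gives $S_k'\le t_kS_k$. It follows that $S_k>0$ and

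$$
t_k(1+I_k)>f(1+I_k')\qquad\forall k. \tag{13}
$$

Order the terminals so that $I_1\ge I_2\ge\cdots$. Since $\sum_kI_k=\sum_jL_j\le K$, we have $(1+I_1)+(1+I_2)\le2f$. Thus, $\lambda=f/(1+I_2)$ satisfies $\lambda\ge1$ and $1+I_1\le\lambda f$. From (13), we get $\lambda t_1>1+I_1'$. For $k\ge2$, we get $t_k>\lambda(1+I_k')\ge1$, so that $t_k=L_k'$.

Let $Z$ be the total interference among links $2,\ldots,K$ under the competing beamformers. Summing over $k\ge2$ gives

$$
Z+I_1'>\lambda(K-1+Z+L_1').
$$

Hence, $I_1'>\lambda(1+L_1')\ge\lambda t_1$, which is a contradiction. The lower bound on $\Delta^\star$ comes from Theorem 2.

For ii), put $q=\lfloor K/3\rfloor$ and fix $0<\epsilon<1/(3q)$ and $a\ge1$. Give a base station the direct channel $aM(\mathbf e_1+\mathbf e_2)$. Give it the channel $M\mathbf e_1$ to a first victim, $M\mathbf e_2$ to a second victim, and zero to all others. By anonymity, its two leakages depend only on $M$. If their sum is $L(M)$, its signal power is at most $2a^2L(M)\le2a^2M^2$.

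*Case 1: $L(M)\le\epsilon M^2$ for arbitrarily large $M$.* Use such an $M$ at all base stations. Let the first and second victims of BS$_j$ be the terminals in $\{1,2,3\}$ that are congruent to $j+1$ and $j+2$ modulo 3. These three terminals each receive interference at least $qL$, so their SINRs are at most $2a^2/q$. The other terminals receive no interference and have SINRs at most $2a^2L$.

As competitors, take $\mathbf w_j'=(\mathbf e_1+\mathbf e_2)/\sqrt2$ for $j\le3$ and $\mathbf w_j'=\sqrt{q(2L+1)}\,\mathbf e_1/M$ for $j>3$. For large $M$, these are feasible. Every terminal $j>3$ gains at least $\log_2q$ bits, while the first three obtain SINRs of at least $2a^2/(1+3Kq\epsilon)$. Therefore,

$$
2^\Delta\ge\frac{1+2a^2/(1+3Kq\epsilon)}{1+2a^2/q}. \tag{14}
$$

*Case 2: $L(M)>\epsilon M^2$ for all large $M$.* Use the parameter $M_j=M$ for $j<K$, and $M_K=2aM/\sqrt\epsilon$. Label the victims so that the larger leakage of BS$_j$ goes to terminal $j+1$ modulo $K$. For $2\le j<K$, let the other victim be terminal 1.

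With cyclic indices, $\gamma_k\le4a^2M_k^2/(\epsilon M_{k-1}^2)$. All SINRs are thus bounded in $M$, with $1+\gamma_1\le2$ and $1+\gamma_2\le5a^2/\epsilon$. By transmitting along $\mathbf e_1$ or $\mathbf e_2$, a base station can disturb either victim alone. Lemma 1 applies with $\nu(1)=2$ and $\nu(j)=1$ for $j\ge2$, and gives

$$
2^\Delta\ge a\sqrt{\epsilon/10}. \tag{15}
$$

For every $a$, either (14) or (15) holds. Letting $a\to\infty$ and then $\epsilon\to0$ gives $2^\Delta\ge q$. ∎

## VI. VIRTUAL SINR BEAMFORMING & EXACT OPTIMALITY

Finally, we ask when the gap can vanish. Let $\mathcal D_j=\{j\}$, and form a directed graph with an edge $j\to k$ whenever $k\in\mathcal C_j\setminus\{j\}$. Coordination need not be mutual. The DVSINR strategy of [1] then takes the form

$$
\mathbf w_j\propto\Big(\mathbf I+\sum_{k\in\mathcal C_j\setminus\{j\}}b_{jk}\mathbf h_{jk}\mathbf h_{jk}^H\Big)^{-1}\mathbf h_{jj},
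\qquad\|\mathbf w_j\|=1, \tag{16}
$$

with fixed constants $b_{jk}>0$. The choice $b_{jk}=1$ maximizes $S_j/(1+L_j)$, where $L_j$ is the total leakage within $\mathcal C_j$.

A strategy has *full multiplexing gain* if $R_k(\sqrt P\,\mathbf H)/\log_2P\to1$ as $P\to\infty$, for all $k$ and all $\mathbf H$ in which every direct channel lies outside the span of the cross channels of its base station. This condition is weaker than safety.

**Theorem 4.** Let there be at least two links, let $N_j\ge2$ for all $j$, and let the directed graph be strongly connected.

- i) If the graph is a directed cycle, then (16) with $b_{jk}=1$ has full multiplexing gain and $\Delta=0$.
- ii) If it is not a directed cycle, then (16) has $\Delta=\infty$ for all fixed $b_{jk}>0$.
- iii) If it is not a directed cycle, then every local strategy with full multiplexing gain has $\Delta>0$.

Part i) follows the arguments of [7], [9], [10] and is included to complete the characterization.

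*Proof:* On a cycle, $\prod_k\gamma_k=\prod_jS_j/(1+L_j)$. Each factor on the right is maximized, so the SINRs cannot all be increased. For channels $\sqrt P\,\mathbf H$ satisfying the span condition, comparison with zero-forcing gives $S_j/(1+L_j)\ge s_jP$ for some $s_j>0$. Since $S_j=O(P)$, the leakages are bounded and $S_j\ge s_jP$. This proves i).

If the graph is not a cycle, some vertex $k$ has at least two incoming edges. A shortest cycle $\mathcal Z$ through $k$ contains only one in-neighbor of $k$, so there is an edge $l\to k$ with $l\notin\mathcal Z$. Any cycle extends to a victim map with no other cycle, by sending each remaining vertex one step along a shortest path to it. We thus obtain two victim maps, each with a single cycle:

- a map $v$ with the cycle $\mathcal Z$ and $v(l)=k$;
- a map $\tilde v$ whose cycle contains the edge $l\to k$.

For ii), use the channels (9) with $n=1$ and the map $v$, and write $b_j=b_{j,v(j)}$. The matrix inversion lemma gives

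$$
\mathbf w_j\propto(1+b_j\zeta_j^2)\mathbf e_j-b_jM\zeta_j\mathbf e_0.
$$

As $M\to\infty$, it follows that $\gamma_m\to a^2\bar\eta_m$, where

$$
\bar\eta_m=\frac{\big(\zeta_m+(b_m\zeta_m)^{-1}\big)^2}{1+\sum_{j:v(j)=m}(b_j\zeta_j)^{-2}}.
$$

Set $\zeta_j=1$ for $j\ne l$. Among the factors of $\prod_{m\in\mathcal Z}\bar\eta_m$, only $\bar\eta_k$ depends on $\zeta_l$, and it tends to zero with $\zeta_l$. Given any $f>0$, choose $\zeta_l$ so that $(2f)^{|\mathcal Z|}\prod_{m\in\mathcal Z}\bar\eta_m<1$. Then choose $a$ so that $a^2\bar\eta_m>1$ for all $m$. For large $M$, Lemma 1 applies with $\eta_m=2\bar\eta_m$ and gives $\Delta\ge\log_2f$.

For iii), suppose that a local strategy has full multiplexing gain and $\Delta=0$. When BS$_j$ has victim $m$, give it the channels

$$
\mathbf h_{jj}=\sqrt{P_j}(\mathbf e_1+\mathbf e_2),\qquad\mathbf h_{jm}=\sqrt{P_j}\,\mathbf e_1,
$$

and let its other channels be zero. Its leakage $x_j$ depends only on $m$ and $P_j$. The largest signal power compatible with leakage $x$ is $g_j(x)=P_j+2\sqrt{x(P_j-x)}$.

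If all $P_j$ equal $P$, then $x_j\ge P/2$ would imply $\gamma_m\le4$. Full multiplexing gain and locality therefore give a $P_0$ such that $x_j<P_j/2$ whenever $P_j\ge P_0$, for every choice of victim.

Take either of the two victim maps, with $\mathbf V$ as in Lemma 1, and take arbitrary $P_j\ge P_0$. Define

$$
\psi_m=\Big(\frac{d\ln g_m}{dx}(x_m)\Big)^{-1}
=\frac{g_m(x_m)\sqrt{x_m(P_m-x_m)}}{P_m-2x_m},
\qquad\eta_m=\frac{\psi_m}{1+I_m},
$$

where $\psi_m=0$ if $x_m=0$. We claim that

$$
\prod_{m\text{ on the cycle}}\frac{\psi_m}{1+I_m}=1. \tag{17}
$$

The determinant of $\mathbf I-\operatorname{diag}(\boldsymbol\eta)\mathbf V$ is one minus this product. If (17) fails, we can therefore solve $(\mathbf I-\operatorname{diag}(\boldsymbol\eta)\mathbf V)\boldsymbol\delta=\mathbf 1$. Consider the leakages $x_m+t\delta_m$ and signal powers $g_m(x_m+t\delta_m)$. At $t=0$, the resulting SINRs are at least those of the strategy.

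If $x_m>0$, the logarithm of the SINR of MS$_m$ has derivative $1/\psi_m>0$ at $t=0$. If $x_m=0$, then $\delta_m=1$, and the signal power grows as $\sqrt t$ while the interference changes by $O(t)$. A small $t>0$ is thus feasible and improves every terminal. This contradicts $\Delta=0$ and proves (17).

Now vary $P_l$ alone, so that no other base station changes its beamformer. Under $v$, the only quantity in (17) that can change is $I_k$. Hence, $x_l$ equals a constant $x^*$ for all $P_l\ge P_0$.

Under $\tilde v$, BS$_l$ has the same local channels and therefore the same leakage. All interference powers are then constant, and (17) forces $\psi_l$ to be a positive constant. However, $\psi_l=0$ if $x^*=0$, and $\psi_l\to\infty$ as $P_l\to\infty$ if $x^*>0$. This contradiction proves iii). ∎

Near the channels used in ii), both the DVSINR rates and the rates of fixed competitors are continuous. Arbitrarily large gaps therefore occur on open sets of channels. This is consistent with the good average performance reported in [1], but shows that it cannot be turned into a uniform guarantee.

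## VII. EVALUATION FOR STANDARD LAYOUTS

Table I evaluates the bounds for one terminal per cell and at least two antennas per base station. The grids are wrapped around, with at least four cells in each direction.

**TABLE I. Worst-case gap in bits, rounded to two decimals**

| Layout | $\rho$ | Lower bound on $\Delta^\star$ | Guarantee of Strategy 1 or 2 | DVSINR |
|---|---|---|---|---|
| Two-sided ring, at least 4 cells | 2 | 1.00 | 1.58 | $\infty$ |
| Square grid | 4 | 2.00 | 2.32 | $\infty$ |
| Hexagonal grid | 6 | 1.58 | 2.81 | $\infty$ |
| Star with 16 outer cells | 4 | 2.00 | 2.32 | $\infty$ |
| 19 fully connected cells | 18 | 3.17 | 3.39 | $\infty$ |

The star illustrates the role of the Perron weights. Equal weights in Theorem 1 give the guarantee $\log_217\approx4.09$ bits. With Perron weights, the center may leak four times the noise power to each outer terminal, while each outer cell may leak a quarter of it to the center. This lowers the guarantee to 2.32 bits.

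## VIII. CONCLUSION

The worst-case distance to the Pareto boundary was analyzed for beamforming without CSI exchange. For connected, mutually coordinating cells with $n$ terminals and more than $n$ antennas each, the smallest gap of a safe strategy is $\log_2(n\rho)$ bits up to an absolute constant. Fixed leakage caps achieve this. Among strongly connected networks of multiantenna links, the optimality of virtual SINR beamforming extends from two links to directed cycles, and its gap is infinite on every other graph.

The gap concerns simultaneous improvement of all terminals and does not bound the loss in a prescribed weighted sum rate. Matching lower bounds for general directed graphs and for joint transmission remain open.
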